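# Adaptive State Observers of Nonlinear Descriptor Systems Without Noise Amplification: A Linearization Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the state of a nonlinear time-varying descriptor system of arbitrary index can be estimated without amplifying measurement noise. The system is smooth, solvable in global coordinates, and evolves near a bounded family of trajectories. Its measured input has $k\ge 2\nu+1$ bounded derivatives, of which $\nu$ enter the solution. We prove that a quadratically convergent estimator with error linear in the noise exists if and only if the system is uniformly distinguishable and its linearizations can be uniformly reconstructed without differentiation. No rank assumption is needed, and a finite-dimensional observer with a sliding mode and periodic resets then suffices. Under a uniform constant-rank assumption, the condition on the linearizations becomes a Gramian bound and a rank test. Where the test fails, noise of amplitude $\varepsilon$ forces an error of order at least $\varepsilon^{1-1/k}$. For unknown constant parameters, distinguishability and the Gramian bound are enough.

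## I. Introduction

Models obtained by interconnecting physical components contain algebraic constraints. When the index of such a *descriptor system* exceeds one, its variables may depend on derivatives of the input, which is a serious matter for an observer. If a signal with $k$ bounded derivatives is measured with noise of amplitude $\varepsilon$, its first derivative can be recovered only to order $\varepsilon^{1-1/k}$ [2], [3]. The ratio of error to noise is thus unbounded, whereas the error of a Luenberger observer is proportional to $\varepsilon$.

Ortega, Bobtsov, Castaños and Nikolaev [1] asked for adaptive observers of linear time-varying (LTV) descriptor systems that are free of this defect. They solved several cases with *generalized parameter estimation-based observers* (GPEBO) [4]. Their motivation is that LTV models appear when a nonlinear descriptor system is linearized along a trajectory [5]. This raises the question addressed here: *if the linearizations can be observed without differentiation, can the nonlinear system be observed without amplifying the noise?*

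There are two obstacles. First, the trajectory about which one should linearize is unknown, and a linearization along a curve that is not a solution may have a different structure. Second, the integration by parts that removes input derivatives from a linear differential equation has no general nonlinear counterpart [6]. For instance, no change of state coordinates removes $\dot u$ from $\dot\xi=-\xi+\dot u^2$.

For linear time-invariant descriptor systems, the existence of observers that do not differentiate is characterized in [7], [8]. For LTV systems there are designs based on completions [9] and on unknown input observers [10]. In the nonlinear case we know only of sufficient conditions. These include local designs [11], matrix inequalities for Lipschitz or monotone nonlinearities [12], and reconstruction by sliding-mode differentiators [13], which inherits their noise exponents. The identifiability tests of [14] and the existence results of [15] do not address the noise gain.

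We answer the question for smooth solvable systems with bounded trajectories and sufficiently many bounded input derivatives, in the setting of Section II.

- An estimator with linear noise gain exists exactly when the system is uniformly distinguishable and its linearizations need no differentiation, uniformly. It can then be taken finite-dimensional, and it does not need the noise level (Proposition 1).
- Under distinguishability and an excitation condition, constant parameters can be estimated with linear noise gain, whatever the index (Proposition 2).
- Under a uniform constant-rank assumption, the criterion reduces to distinguishability, excitation and a rank test. Failure of the test gives a lower bound for all estimators (Propositions 3 and 4).
- The principle is false for smooth time-invariant observers with bounded state (Proposition 5).

Several ingredients are borrowed. Absorbing a quadratic remainder by interpolation is the method of Stefanov and Uhlmann [16] for the stability of inverse problems. Correcting a rough estimate by one linear step is classical in statistics [17] and underlies the exogenous Kalman filter [18]. Newton iteration over successive windows goes back to [19]. Our input filter uses Levant's output feedback [20], after a first-order filtering step in the spirit of [21]. To our knowledge, the equivalence and its finite-dimensional realization are new.

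Section II states the principle and proves necessity. Section III constructs the observer. Section IV derives the rank test and treats the parameters. Section V discusses two circuits, and Section VI concludes. Four standard facts are collected in the Appendix.

**Notation.** $|\cdot|$ is the Euclidean norm and $M^\dagger$ the pseudoinverse of $M$. On the interval under consideration, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the $L^2$ and supremum norms, and $\|u\|_{k,\infty}:=\max_{j\le k}\operatorname{ess\,sup}|u^{(j)}|$. The letter $c$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend on the model, the class of trajectories and the design. They do not depend on the trajectory, the time, the initial guess or the noise. The same applies to $O(\cdot)$.

## II. The Linearization Principle

### A. The system and its linearizations

Consider the descriptor system
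$$F(t,x,\dot x,u)=0,\tag{1}$$
with an output $y$ that is a function of $(t,x,u)$. The measured signal is $w:=\operatorname{col}(u,y)$. Unknown constant parameters $\theta$ are included in $x$, with $\dot\theta=0$, and may enter nonlinearly.

**Assumption 1.** There are $\nu\ge1$ and smooth maps $f,g,h,\psi$ such that, with $U:=\operatorname{col}(u,\dot u,\dots,u^{(\nu)})$, the solutions of (1) are given by
$$\dot\xi=f(t,\xi,U),\qquad x=g(t,\xi,U),\qquad y=h(t,\xi,U),\tag{2}$$
and $\psi(t,g(t,\xi,U),U)=\xi$. These maps and each of their derivatives are bounded for $t\ge0$ and the other arguments in compact sets. The parameters $\theta$ form a common block of $\xi$ and $x$, on which $f$ vanishes.

This is the nonlinear counterpart of the Standard Canonical Form used in [1]. The number $\nu$ is arbitrary, and the dependence on the derivatives of $u$ may degenerate at some points.

Fix an integer $k\ge2\nu+1$. A *trajectory* is a solution $(\xi,u)$ of (2) with $u\in W^{k,\infty}$. We write $X:=\operatorname{col}(\xi,u,\dots,u^{(k-1)})$.

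The operating conditions are described by a number $r_0>0$ and an arbitrary family of *nominal* trajectories on $[0,\infty)$, along which $(\xi,U)$ stays in one bounded set. This family may be a single trajectory, all trajectories in a region, or those that satisfy an excitation condition. For $0<r<r_0$ and $L>0$, the *class* $\mathcal A(r,L)$ consists of the trajectories on compact intervals such that $\|u\|_{k,\infty}\le L$ and $(\xi,U)$ stays within distance $r$ of its value along one nominal trajectory. The designer knows the class.

Only bounded values of the arguments matter. After a cutoff, we may therefore assume that $f,g,h,\psi$ and each of their derivatives are globally bounded.

The *linearization* along a trajectory is the LTV system
$$
\begin{aligned}
\Delta\dot\xi&=A\,\Delta\xi+\textstyle\sum_{j=0}^{\nu}B_j\,\Delta u^{(j)},\\
\Delta y&=C\,\Delta\xi+\textstyle\sum_{j=0}^{\nu}D_j\,\Delta u^{(j)},\\
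\Delta x&=G\,\Delta\xi+\textstyle\sum_{j=0}^{\nu}H_j\,\Delta u^{(j)},
\end{aligned}\tag{3}
$$
whose coefficients are the Jacobians of $f,h,g$. We allow any $\Delta u\in W^{k,2}$ and put $\Delta w:=\operatorname{col}(\Delta u,\Delta y)$.

### B. Estimators with linear noise gain

From time $t_0$ on we measure $w_m=\operatorname{col}(u_m,y_m)=w+\eta$, so input and output are both noisy. The noise is locally square integrable. Let $[\eta]_t$ be the largest $L^2$ norm of $\eta$ on a subinterval of $[t_0,t]$ of length at most one, and set
$$N_t(\eta):=|\eta(t)|+[\eta]_t\le2\|\eta\|_\infty.\tag{4}$$
The noise response of an exponentially stable linear observer with bounded coefficients is at most $cN_t(\eta)$.

An *estimator* is any map that returns $\hat x(t)$ from the record of $w_m$ on $[t_0,t]$, an initial guess $X^0$ and a radius $\rho>0$. Its memory is unrestricted.

**Definition 1.** An estimator has *linear noise gain* on a class if there are $c$, $T_0\ge1$ and a function $\beta\ge0$ tending to zero at infinity such that
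$$|\hat x(t)-x(t)|\le\rho^2\beta(t-t_0)+cN_t(\eta).\tag{5}$$
This must hold for every trajectory of the class on $[t_0,t]$ with $t-t_0\ge T_0$, every guess with $|X(t_0)-X^0|\le\rho$, and every noise.

Since $X$ is bounded on a class, a large $\rho$ amounts to having no initial information. The square in (5) asks for quadratic convergence, as in Newton's method, and includes finite-time convergence ($\beta=0$). It makes observability, rather than detectability, the relevant notion.

Consider the following conditions on a class. They refer to its trajectories on intervals $[s,t]$ of a fixed length $T\ge1$, and they persist when $T$ is increased.

**C1** [*Distinguishability*] For every $a>0$ there is $b>0$ such that any two trajectories with $\|w_1-w_0\|_\infty\le b$ satisfy $|\xi_1(t)-\xi_0(t)|\le a$.

**C2** [*No differentiation in the linearizations*] There is $c$ such that, along every trajectory, all solutions of (3) satisfy
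$$|\Delta x(t)|\le c\big(|\Delta w(t)|+\|\Delta w\|_2\big).\tag{6}$$

**C3** [*Excitation*] There is $\gamma>0$ such that $\int_s^t\Psi^\top\Psi\ge\gamma I$ along every trajectory, where $\Psi:=C\Phi$, $\dot\Phi=A\Phi$ and $\Phi(s)=I$.

By the Riesz representation theorem, C2 says that
$$\Delta x(t)=K_0\Delta w(t)+\int_s^tK(\tau)\Delta w(\tau)\,d\tau,$$
with $K_0$ and $\|K\|_2$ bounded on the class. No derivative appears in this formula.

**Lemma 1.** C2 implies C3. This remains true if the right-hand side of (6) is replaced by $c\|\Delta w\|_\infty$.

*Proof.* Take $\Delta u=0$ and $\Delta\xi=\Phi e$. Differentiating the identity for $\psi$ gives $|\Delta\xi|\le c|\Delta x|$. Since $\Phi^{-1}$ and $\dot\Psi$ are bounded, the hypothesis and Fact 1 yield
$$|e|\le c\|\Psi e\|_\infty\le c\big(\lambda^{-1/2}\|\Psi e\|_2+\lambda|e|\big),\qquad 0<\lambda\le1.$$
A small $\lambda$ gives C3. ∎

### C. Main result

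A *finite-dimensional observer* is an estimator realized by finitely many time-varying differential equations, understood in the sense of Filippov, with resets at periodic instants. Its dimension does not depend on $t_0$, $\rho$ or the noise. The error bound must hold for all its solutions.

**Proposition 1** (Linearization principle). Under Assumption 1 and for $k\ge2\nu+1$, the following are equivalent.

(a) Every class has an estimator with linear noise gain.

(b) Every class satisfies C1 and C2 for some $T$.

(c) Every class has a finite-dimensional observer with linear noise gain.

In (c), $\beta$ can be taken to decay doubly exponentially.

*Proof.* Clearly (c) implies (a). That (b) implies (c) is proved in Section III. Assume (a).

Take two trajectories of a class on $[s,t]$, with $t-s\ge T_0$, and put $E:=|X_1-X_0|$. Give the estimator the record $w_0$, the guess $X_0(s)$ and any $\rho>E(s)$. These data are produced by the first trajectory without noise, and by the second with noise $w_0-w_1$. Hence
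$$|x_1(t)-x_0(t)|\le2\beta(t-s)E(s)^2+cN_t(w_1-w_0).\tag{7}$$

To prove C2 on $\mathcal A(r,L)$, use (7) on $\mathcal A(r',L+1)$ with $r<r'<r_0$. Perturb the initial condition and the input of a trajectory of $\mathcal A(r,L)$ by $\lambda\Delta\xi(s)$ and $\lambda\Delta u$, with $\Delta u$ smooth. For small $\lambda$ the result lies in the larger class. Divide (7) by $\lambda$ and let $\lambda\to0$. The quadratic term disappears, and Fact 2 gives (6). By density, (6) holds for all $\Delta u\in W^{k,2}$.

To prove C1, let $\|w_1-w_0\|_\infty\le b\le1$. By Fact 1, the derivatives of $u_1-u_0$ up to order $k-1$ are at most $cb^{1/k}$. As $\psi$ is Lipschitz, (7) gives
$$E(t)\le c\beta(t-s)E(s)^2+cb^{1/k},\tag{8}$$
with $c$ independent of $t-s$. Gronwall's inequality in reverse time gives $E(t-T_0)\le c(E(t)+b^{1/k})$. So (8) with $s=t-T_0$ yields
$$E(t)\le c_0\big(E(t)^2+b^{1/k}\big).$$
Since $E$ is bounded on the class, (8) with $s=t-T$ shows that $E(t)\le1/(2c_0)$ for $T$ large and $b$ small. Then $E(t)\le2c_0b^{1/k}$, which proves C1. ∎

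## III. Design of the Observer

The observer has three stages. The first two generate an exact solution of (2) within distance $O(\sqrt\varepsilon)$ of the true one, and need only C1 and C3. The third observes the linearization along that solution.

Fix a class $\mathcal A(r,L)$ and one of its trajectories on $[t_0,t]$, and put $\varepsilon:=[\eta]_t$. All signals are considered up to time $t$. Let $\rho_{\max}$ bound $|X|$ on the class. We may assume $\rho\le\rho_{\max}$, since otherwise we use the guess $0$ with radius $\rho_{\max}$.

### A. Reconstruction of the input

**Lemma 2.** There are constants $L'\ge L$ and $T_1$, and a finite-dimensional filter driven by $u_m$, with the following property. The filter generates a signal $\bar u$ and its first $k-1$ derivatives, and for $\varepsilon\le1$,
$$\|\bar u\|_{k,\infty}\le L',\qquad |U-\bar U|\le c\sqrt{\rho+\varepsilon}.$$
After time $t_0+T_1$ we have $|U-\bar U|\le c\sqrt\varepsilon$.

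*Proof.* We treat each component of $u$ separately. Put $\kappa:=k+1$ and let
$$\dot v=-v+u,\qquad \dot v_m=-v_m+u_m,\qquad v(t_0)=v_m(t_0)=0.$$
Then $|v_m-v|\le2\varepsilon$ and $|v^{(\kappa)}|\le M:=(k+2)L$.

Using Fact 3, generate $\bar v$ by $\bar v^{(\kappa)}=\alpha(z)$, and drive the equations for $z$ with $\bar v-v_m$. This signal is a measurement of $\sigma:=\bar v-v$ with error at most $2\varepsilon$. Start from $z(t_0)=0$ and from the values of $v,\dots,v^{(k)}$ that correspond to $X^0$. Define
$$S:=\max_{j<\kappa}\ \max\{|\sigma^{(j)}|,|z_j|\}^{1/(\kappa-j)},$$
so that $S(t_0)\le c\rho^{1/\kappa}$.

Without measurement error, solutions starting in $\{S\le1\}$ are uniformly bounded and vanish after some time $\tau$. Solutions of Filippov inclusions depend upper semicontinuously on perturbations [22, §8]. Hence there are $n_0>0$ and $M_0$ such that, for errors at most $n_0$, these solutions satisfy $S\le M_0$ during time $\tau$ and end in $\{S\le1/2\}$.

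By homogeneity, if $S\le R$ at some instant and the error is at most $n_0R^\kappa$, then $S\le M_0R$ during time $\tau R$, and $S\le R/2$ at the end. Iterate, halving $R$ until it reaches $R_*:=(2\varepsilon/n_0)^{1/\kappa}$. We obtain $S\le M_0\max\{S(t_0),R_*\}$ always, and $S\le M_0R_*$ after time $t_0+2\tau S(t_0)$.

Set $\bar u:=\dot{\bar v}+\bar v$, so that $\bar u-u=\dot\sigma+\sigma$. The bounds on $\alpha$ and $S$ give $L'$. The vector $\bar U-U$ involves $\sigma^{(j)}$ only for $j\le\nu+1$. For these $j$ we have $|\sigma^{(j)}|\le S^{\kappa-j}$ and $\kappa-j\ge k-\nu\ge\kappa/2$, which gives the remaining bounds. ∎

### B. A restarted GPEBO

Take $r<r'<r_0$ and put $\mathcal A':=\mathcal A(r',L')$. Choose $T\ge T_1$ such that C1 and C3 hold on $\mathcal A'$, and let $s_\ell:=t_0+\ell T$. On $[s_\ell,s_{\ell+2}]$ run the dynamic extension
$$\dot{\bar\xi}_\ell=f(t,\bar\xi_\ell,\bar U),\qquad \dot\Phi_\ell=A\Phi_\ell,\qquad\Phi_\ell(s_\ell)=I.\tag{9}$$
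We call $(\bar\xi_\ell,\bar u)$ the $\ell$-th *reference*, and denote its outputs by $\bar x_\ell,\bar y_\ell,\bar w_\ell$. The Jacobians are evaluated along it, and $\Psi_\ell:=C\Phi_\ell$. At most two copies of (9) are active at any time.

Following the GPEBO approach, we regard $e_\ell:=\xi(s_\ell)-\bar\xi_\ell(s_\ell)$ as an unknown parameter. With integrals over $[s_\ell,s_{\ell+1}]$, define
$$
\begin{aligned}
\hat e_\ell&:=\Big(\int\Psi_\ell^\top\Psi_\ell\Big)^{-1}\int\Psi_\ell^\top(y_m-\bar y_\ell),\\
q_{\ell+1}&:=\bar\xi_\ell(s_{\ell+1})+\Phi_\ell(s_{\ell+1})\hat e_\ell.
\end{aligned}\tag{10}
$$
If the Gramian is not at least $\gamma I$, set $\hat e_\ell=0$.

To make the scheme global on the class we add a coarse estimate $p_{\ell+1}$. Let $a>0$, to be fixed below, and take $b$ from C1. Cut $[s_\ell,s_{\ell+1}]$ into equal pieces on which $w$ varies by at most $b/4$ for all trajectories of the class. The averages of $w$ on the pieces form a vector in a bounded set. Select finitely many trajectories whose vectors are $b/8$-dense in this set, measuring distance by the largest difference over the pieces. Let $p_{\ell+1}$ be the final value of $\xi$ for the selected trajectory whose vector is nearest to that of $w_m$.

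For small $\varepsilon$ the averages of $\eta$ are at most $b/8$. The chosen and the true trajectory then have averages within $3b/8$, and signals $w$ within $b$. By C1,
$$|p_{\ell+1}-\xi(s_{\ell+1})|\le a.\tag{11}$$

The first reference starts from the guess. For $\ell\ge1$ we set
$$\bar\xi_\ell(s_\ell):=\begin{cases}q_\ell&\text{if }|q_\ell-p_\ell|\le2a,\\ p_\ell&\text{otherwise.}\end{cases}$$
Let $\mu_\ell$ be the supremum of $|U-\bar U|$ on $[s_\ell,s_{\ell+2}]$.

**Lemma 3.** For $a$ small enough there is $\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$ and $\ell\ge2$, the $\ell$-th reference belongs to $\mathcal A'$ and
$$|e_\ell|^2+\mu_\ell^2\le c(\delta_\ell+\varepsilon),\qquad \delta_\ell:=\rho^2\,2^{-2^\ell}.\tag{12}$$

*Proof.* By (11), $|e_\ell|\le3a$ for $\ell\ge1$, and $q_\ell$ is accepted whenever its error is at most $a$. By Lemma 2, $\mu_\ell\le c\sqrt\varepsilon$ for $\ell\ge1$. Fact 2 shows that these references lie in $\mathcal A'$ if $a$ and $\varepsilon_0$ are small.

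Fact 2 also gives
$$\xi-\bar\xi_\ell=\Phi_\ell e_\ell+O(\mu_\ell+|e_\ell|^2),\qquad y-\bar y_\ell=\Psi_\ell e_\ell+O(\mu_\ell+|e_\ell|^2).$$
For a reference in $\mathcal A'$, C3 and (10) then yield
$$|q_{\ell+1}-\xi(s_{\ell+1})|\le c_1(|e_\ell|^2+\mu_\ell+\varepsilon),\tag{13}$$
with $c_1$ independent of $a$. Take $18c_1a\le1$ and decrease $\varepsilon_0$. For $\ell\ge1$ the right-hand side of (13) is then at most $a$, so $q_{\ell+1}$ is accepted.

The numbers $b_\ell:=2c_1|e_\ell|$ therefore satisfy $b_1\le1/3$ and $b_{\ell+1}\le\max\{b_\ell^2,c_2\sqrt\varepsilon\}$ for $\ell\ge1$ and some $c_2$. If $c_2\sqrt{\varepsilon_0}\le1$, induction gives
$$b_\ell^2\le b_1^{2^\ell}+c\varepsilon\le b_1^4\,2^{4-2^\ell}+c\varepsilon,\qquad \ell\ge2.$$

It remains to show that $b_1\le c\sqrt{\rho+\varepsilon}$. We have $|e_0|\le\rho$ and $\mu_0\le c\sqrt{\rho+\varepsilon}$. If $\rho$ is below a small constant and $\varepsilon_0$ is small, the first reference lies in $\mathcal A'$, (13) applies, and $q_1$ is accepted. This gives the claim. For larger $\rho$ it follows from $b_1\le1/3$. ∎

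### C. The linear correction

With $Z:=\operatorname{col}(\Delta\xi,\Delta u,\dots,\Delta u^{(k-1)})$ and $d:=\Delta u^{(k)}$, system (3) takes the form
$$\dot Z=\mathbf AZ+\mathbf Bd,\qquad\Delta w=\mathbf CZ,\qquad\Delta x=\mathbf GZ.$$
For $\delta>0$ and an input $\omega$, consider the filter
$$
\begin{aligned}
\dot\Pi&=\mathbf A\Pi+\Pi\mathbf A^\top+\mathbf B\mathbf B^\top-\delta^{-2}\Pi\mathbf C^\top\mathbf C\Pi,&&\Pi(s)=I,\\
\dot{\hat Z}&=\mathbf A\hat Z+\delta^{-2}\Pi\mathbf C^\top(\omega-\mathbf C\hat Z),&&\hat Z(s)=0,\\
\Delta\hat x&=\mathbf G\big[\hat Z+\Pi\mathbf C^\top(\delta^2I+\mathbf C\Pi\mathbf C^\top)^{-1}(\omega-\mathbf C\hat Z)\big].
\end{aligned}\tag{14}
$$
Under C2, its noise gain stays bounded as $\delta\to0$.

**Lemma 4.** Let C2 hold on $\mathcal A'$. Consider a solution of (3) along a trajectory of $\mathcal A'$ on $[s,t]$, with $t-s\ge T$, and let $\omega=\Delta w+\tilde\eta$. Then, with $c$ independent of $\delta$,
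$$|\Delta\hat x(t)-\Delta x(t)|\le c\big(\delta|Z(s)|+\delta\|d\|_2+|\tilde\eta(t)|+\|\tilde\eta\|_2\big).$$

*Proof.* Write $\|\omega\|_*^2:=|\omega(t)|^2+\|\omega\|_2^2$. By Fact 4 and a minimization over the end point, the bracket in (14) is the final value of the solution $Z^*$ that minimizes
$$|Z^*(s)|^2+\|d^*\|_2^2+\delta^{-2}\|\omega-\mathbf CZ^*\|_*^2.$$
Comparison with the given solution shows that
$$\|\omega-\mathbf CZ^*\|_*\le\delta|Z(s)|+\delta\|d\|_2+\|\tilde\eta\|_*.$$
Thus $\|\mathbf C(Z^*-Z)\|_*$ is at most this bound plus $\|\tilde\eta\|_*$. Apply (6) to the solution $Z^*-Z$. ∎

*Proof that (b) implies (c) in Proposition 1.* By Lemma 1 the preceding design applies. Take $T$ large enough for C2 to hold on $\mathcal A'$ as well. Along the $\ell$-th reference, run (14) from $s_\ell$ with $\delta=\delta_\ell$ and $\omega=w_m-\bar w_\ell$. The output of the observer is
$$\hat x:=\operatorname{sat}(\bar x_\ell+\Delta\hat x)\quad\text{on }[s_{\ell+1},s_{\ell+2}).\tag{15}$$
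Here $\operatorname{sat}$ clips each component to an interval containing its values on the class. Clipping never increases the error of a component, and all equations of the observer have global solutions.

If $\varepsilon>\varepsilon_0$, the error is bounded by a constant, hence by $c\varepsilon$. Suppose that $\varepsilon\le\varepsilon_0$ and $\ell\ge2$. Consider the solution of (3) along the reference with $\Delta\xi(s_\ell)=e_\ell$ and $\Delta u=u-\bar u$. By Fact 2 and (12),
$$x=\bar x_\ell+\Delta x+O(\delta_\ell+\varepsilon),\qquad \omega=\Delta w+\eta+O(\delta_\ell+\varepsilon).\tag{16}$$
For this solution $|Z(s_\ell)|+\|d\|_2\le c$. Lemma 4 now gives
$$|\hat x(t)-x(t)|\le c\rho^2\,2^{-2^\ell}+cN_t(\eta).$$
This is (5) with $T_0=3T$ and $\beta(\tau)=c\,2^{-2^{\tau/T-2}}$. ∎

### D. Discussion

**D1** [*Why the reference is a solution*] The first stage contains a differentiator. Its error is removed to first order by the third stage, and its square is of the size of the noise. For this to work without rank assumptions, the reference must solve (2) exactly, since C2 says nothing about other curves. This is why $\bar U$ consists of the derivatives of one signal and (9) has no output injection.

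**D2** [*About the transient*] With unlimited memory, (b) allows $\beta=0$, by the argument of [16]. Take two trajectories on $[t-T,t]$ with $N:=N_t(w_1-w_0)$ small, and let $e$ be as in Fact 2. Fact 1 shows that $\|U_1-U_0\|_\infty\le c\sqrt N$ and that $\|w_1-w_0\|_\infty$ is small. By C1 and Gronwall's inequality, $e$ is small. Moreover,
$$e\le c\big(|x_1(t)-x_0(t)|+\sqrt N\big),\qquad |x_1(t)-x_0(t)|\le c(N+e^2),$$
the first by Gronwall's inequality and $\psi$, and the second by C2 and Fact 2. Hence $|x_1(t)-x_0(t)|\le cN$. For larger $N$ this follows from boundedness. Any limit of final values along a sequence of trajectories minimizing $N_t(w_m-w)$ is then an estimate with error at most $cN_t(\eta)$.

**D3** [*About the gains*] The coefficients of (14) grow as $\delta_\ell\to0$, although its noise gain does not. The next section replaces (14) by a filter with bounded coefficients when a rank test applies.

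## IV. A Rank Test and the Estimation of Parameters

### A. A suitable representation of the linearization

Along a trajectory define, for $j=\nu,\dots,0$ and $i=1,\dots,\nu$,
$$
\begin{aligned}
P_\nu&:=0,& P_{j-1}&:=B_j+AP_j-\dot P_j,\\
Q_{0,j}&:=D_j+CP_j,&&\\
Q_{i,\nu}&:=0,& Q_{i,j-1}&:=Q_{i-1,j}-\dot Q_{i,j}.
\end{aligned}
$$
By induction, $Q_{i,j}=0$ for $i+j>\nu$. The Jacobians are differentiated at most $\nu$ times. Since $2\nu\le k-1$, all these matrices are smooth functions of $(t,X)$, bounded on each class. The test matrices are
$$\mathcal T:=[Q_{i,j}]_{0\le i\le\nu-1,\ 1\le j\le\nu},\qquad \mathcal H:=[\,H_1+GP_1\ \cdots\ H_\nu+GP_\nu\,].$$

Given a solution of (3) on $[s,t]$, let $Y_0:=\Delta y$, and let $Y_i$ be the integral of $Y_{i-1}$ from $s$. Put $J:=\operatorname{col}(\Delta\dot u,\dots,\Delta u^{(\nu)})$ and
$$\zeta:=\Delta\xi-\sum_{j=0}^\nu P_j\Delta u^{(j)},\qquad \sigma_i:=Y_i-\sum_{j=0}^\nu Q_{i,j}\Delta u^{(j)}.\tag{17}$$
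Then $\sigma_0=C\zeta$. When (17) is differentiated, the recursions cancel all derivatives of $\Delta u$:
$$\dot\zeta=A\zeta+P_{-1}\Delta u,\qquad\dot\sigma_i=\sigma_{i-1}+Q_{i,-1}\Delta u,\quad i=1,\dots,\nu.\tag{18}$$
Furthermore,
$$
\begin{aligned}
\sigma_\nu&=Y_\nu-Q_{\nu,0}\Delta u,\\
\mathcal TJ&=\operatorname{col}\big(Y_i-\sigma_i-Q_{i,0}\Delta u\big)_{i=0}^{\nu-1},\\
\Delta x&=G\zeta+(H_0+GP_0)\Delta u+\mathcal HJ.
\end{aligned}\tag{19}
$$
Thus (18) is an ordinary LTV system whose output $\sigma_\nu$ is available without differentiation.

### B. A GPEBO for the linearization

**Lemma 5.** Let a class satisfy C3, and let $\Gamma(t,X)$ be a bounded matrix. There is a finite-dimensional linear filter, with coefficients bounded on the class, such that for $T\le t-s\le2T$ and input $\omega=\Delta w+\tilde\eta$,
$$\big|\Delta\hat x(t)-\Delta x(t)+(\mathcal H-\Gamma\mathcal T)J(t)\big|\le c\big(|\tilde\eta(t)|+\|\tilde\eta\|_2\big).\tag{20}$$

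*Proof.* First let $\tilde\eta=0$. With $\chi:=\operatorname{col}(\zeta,\sigma_1,\dots,\sigma_\nu)$, write (18) as $\dot\chi=\mathbb A\chi+\mathbb B\Delta u$ and $\sigma_\nu=\mathbb C\chi$. Introduce the dynamic extension
$$\dot\chi_e=\mathbb A\chi_e+\mathbb B\Delta u,\quad\chi_e(s)=0,\qquad\dot\Phi_e=\mathbb A\Phi_e,\quad\Phi_e(s)=I.$$
Then $\chi=\chi_e+\Phi_e\vartheta$ for a constant $\vartheta$, which satisfies the linear regression equation
$$Y_\nu-Q_{\nu,0}\Delta u-\mathbb C\chi_e=\mathbb C\Phi_e\vartheta.\tag{21}$$

We claim that the Gramian of $\mathbb C\Phi_e$ on $[s,s+T]$ is uniformly positive. For the unforced solution $\Phi_e\vartheta$ we have $\sigma_\nu^{(i)}=\sigma_{\nu-i}$ and $\sigma_\nu^{(\nu)}=\Psi\zeta(s)$. By C3,
$$|\vartheta|\le c\max_{i\le\nu}\|\sigma_\nu^{(i)}\|_\infty.$$
Also $|\sigma_\nu^{(\nu+1)}|\le c|\vartheta|$. Fact 1 with small $\lambda$ gives $|\vartheta|\le c\|\sigma_\nu\|_2$, as claimed.

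Least squares in (21) therefore returns $\vartheta$ at time $s+T$, and with it $\chi$. Compute $\mathcal TJ$ from the second line of (19). Define $\Delta\hat x$ by the third line, with $\mathcal HJ$ replaced by $\Gamma\mathcal TJ$. The left-hand side of (20) is then zero.

In general, apply the same formulas to $\omega$. They are linear, have bounded coefficients, and use only the present value of $\omega$ and integrals of it. This gives (20). ∎

This filter can replace (14) in the observer (15). Outside $\mathcal A'$ its coefficients are cut off, and the least squares estimate is set to zero if the Gramian is below its bound on $\mathcal A'$. For $\varepsilon\le\varepsilon_0$ and $\ell\ge2$, (16) and (20) give
$$\bar x_\ell+\Delta\hat x-x=-(\mathcal H-\Gamma\mathcal T)J+O\big(\delta_\ell+N_t(\eta)\big),\qquad |J|\le c\sqrt\varepsilon.\tag{22}$$

**Proposition 2.** Let Assumption 1 hold, let $k\ge2\nu+1$, and let every class satisfy C1 and C3 for some $T$. Then every class has a finite-dimensional observer such that, for $t-t_0\ge T_0$,
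$$
\begin{aligned}
|\hat\theta(t)-\theta|&\le\rho^2\beta(t-t_0)+cN_t(\eta),\\
|\hat x(t)-x(t)|&\le\rho^2\beta(t-t_0)+c\big(N_t(\eta)+\sqrt{N_t(\eta)}\big),
\end{aligned}
$$
with $\beta$ decaying doubly exponentially.

*Proof.* Take $\Gamma=0$ in (22). The rows of $A$, $B_j$ and $H_j$ that belong to $\theta$ vanish. So do those of $P_j$, by the recursion, and hence those of $\mathcal H$. Clipping covers the case $\varepsilon>\varepsilon_0$. ∎

### C. The rank test

**Assumption 2.** The matrix $\mathcal T^\dagger$ is bounded on every class.

For time-invariant or periodic models, this holds whenever $\mathcal T(t,X)$ has constant rank. Consider the condition
$$\operatorname{rank}\begin{bmatrix}\mathcal T\\ \mathcal H\end{bmatrix}=\operatorname{rank}\mathcal T.\tag{23}$$
It plays the role that impulse observability has in [1]. For $\nu=1$ it reads $\ker(\partial h/\partial\dot u)\subset\ker(\partial g/\partial\dot u)$.

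**Proposition 3.** Let Assumptions 1 and 2 hold and let $k\ge2\nu+1$. Suppose that (23) fails at the end of a trajectory of $\mathcal A(r,L)$ on $[t_0,t]$, with $t>t_0$. Let $r<r'<r_0$ and $L'>L$. Then there is $c>0$ such that, for all small $\varepsilon>0$, two trajectories of $\mathcal A(r',L')$ on $[t_0,t]$ satisfy
$$X_1(t_0)=X_0(t_0),\qquad\|w_1-w_0\|_\infty\le\varepsilon,\qquad|x_1(t)-x_0(t)|\ge c\,\varepsilon^{1-1/k}.$$
Hence, under noise of amplitude $\varepsilon$, every estimator has worst-case error at least $c\varepsilon^{1-1/k}/2$, even if it knows the initial state.

*Proof.* In this proof constants may depend on the trajectory. By Assumption 2, nearby values of $\mathcal T$ on $\mathcal A(r',L')$ have the same rank. Failure of (23), that is, $\mathcal H(I-\mathcal T^\dagger\mathcal T)\ne0$, therefore persists under small changes of $X(t)$.

Extend $u$ by its Taylor polynomials at the end points and mollify it. We may thus assume that the trajectory is smooth and lies in $\mathcal A(r'',L'')$ with $r''<r'$ and $L''<L'$. Along it $\mathcal T$ has constant rank. So there is a smooth $\pi=\operatorname{col}(\pi_1,\dots,\pi_\nu)$ with $\mathcal T\pi\equiv0$ and $\mathcal H\pi\ne0$ at time $t$.

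Let $\mathcal O$ map a continuous $\Delta u$ to $\sigma_\nu+Q_{\nu,0}\Delta u$, where (18) is solved from $\chi(t_0)=0$. If $\Delta u$ is smooth and vanishes near $t_0$, and $\Delta\xi(t_0)=0$, then $\Delta y=(\mathcal O\Delta u)^{(\nu)}$. For $t_0<\tau<t$ define
$$u_\tau(s):=\sum_{j=1}^\nu\pi_j(\tau)\frac{(s-\tau)_+^j}{j!}.$$

On $[\tau,t]$ consider the solution of (3) with input $u_\tau$ and $\zeta(\tau)=0$, and take the integrals $Y_i$ from $\tau$. We have $u_\tau(\tau)=0$ and $J(\tau)=\pi(\tau)\in\ker\mathcal T$. By (17), $\chi(\tau)=0$ and $Y_0(\tau)=0$. Consequently $\mathcal Ou_\tau$ equals zero before $\tau$ and $Y_\nu$ after $\tau$. It is of class $C^\nu$, and
$$|(\mathcal Ou_\tau)^{(\nu)}(s)|\le c(s-\tau)_+.\tag{24}$$

Let $\varphi_\lambda\ge0$ be a smooth bump of integral one, rescaled to have support in $(t-\lambda,t)$. Put
$$\Delta u:=\int\varphi_\lambda(\tau)\,u_\tau\,d\tau,\qquad\Delta\xi(t_0):=0.$$
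The $j$-th term of $\Delta u$ is the $(j+1)$-fold integral of $\varphi_\lambda\pi_j$. So $\Delta u$ is smooth, vanishes before $t-\lambda$, and satisfies $\Delta u^{(i)}=O(\lambda^{1-i})$ for $i\le k$. By (24), $\Delta y=O(\lambda)$. Also $\zeta=O(\lambda)$ and $J(t)=\pi(t)+O(\lambda)$. From (19),
$$\|\Delta w\|_\infty=O(\lambda),\qquad\Delta x(t)=(\mathcal H\pi)(t)+O(\lambda).$$

Now add $a\lambda^{k-1}\Delta u$ to the input, with $a>0$ small and fixed. The new trajectory lies in $\mathcal A(r',L')$. The remainder in Fact 2 is $O(\lambda^{2(k-\nu)})=O(\lambda^{k+1})$. For small $\lambda$, therefore, $w$ changes by at most a multiple of $\lambda^k$, while $x(t)$ changes by at least a multiple of $\lambda^{k-1}$. Choose $\lambda$ proportional to $\varepsilon^{1/k}$. ∎

**Proposition 4.** Under Assumptions 1 and 2 and for $k\ge2\nu+1$, statements (a)–(c) of Proposition 1 are equivalent to each of the following.

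(d) Every class has an estimator that satisfies (5) with $\|\eta\|_\infty$ in place of $N_t(\eta)$.

(e) For every class there is $T$ such that C1 and C3 hold, and (23) holds at the end of each of its trajectories of length $T$.

In this case the observer can use the filter of Lemma 5, which has no growing gains.

*Proof.* By (4), (a) implies (d). Under (d), inequality (7) holds with the supremum norm. The proof of C1 is unchanged. The proof of C2 gives (6) with the supremum norm, so Lemma 1 gives C3. A failure of (23) would contradict (7) on a larger class, by Proposition 3. Hence (e) holds.

Under (e), take $\Gamma:=\mathcal H\mathcal T^\dagger$. It is bounded on each class, and $\Gamma\mathcal T=\mathcal H$ wherever (23) holds. Then (22) gives (c). ∎

## V. Two Circuit Examples

### A. The benchmark circuit with nonlinear elements

In the circuit of [1], [9], the source fixes the voltage $e_1=-u$ of the first capacitor. Let all elements be smooth and nonlinear, with the uniform bounds of Assumption 1. Assume that the resistors are voltage controlled, and that the incremental capacitances and inductance are bounded away from zero.

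Then $\nu=1$, and $\xi$ consists of the other capacitor voltage and the inductor current $i_l$. Only the source current $i_v$ depends on $\dot u$, with coefficient $-C_1$, where $C_1$ is the incremental capacitance of the first capacitor.

For the output $y=i_l+i_v$ of [1] we get $\mathcal T=-C_1$, so Assumption 2 and (23) hold. Linear noise gain is then achievable exactly under C1 and C3. For $y=i_l$ we get $\mathcal T=0$ and $\mathcal H\ne0$, and Proposition 3 applies.

### B. Self-heating of a capacitor

A voltage source drives a capacitor whose losses are proportional to the square of its current, with an unknown coefficient $\theta$. We want $\theta$ and the core temperature $x_2$ from the voltage and the case temperature $x_3$. A normalized model is
$$0=x_1-u,\qquad\dot x_2=-x_2+\theta\dot x_1^2,\qquad\dot x_3=x_2-x_3,\qquad y=x_3.\tag{25}$$
Here $\nu=1$, $\xi=\operatorname{col}(x_2,x_3,\theta)$ and $\mathcal T=\mathcal H=0$.

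Take as nominal all trajectories in a large bounded region with $\int_t^{t+1}\dot u^2\ge1$ for all $t$, and let $r_0=1/2$. In every class, each unit interval then contains a point where $|\dot u|\ge1/2$. The identities
$$x_2=\dot y+y,\qquad\ddot y+2\dot y+y=\theta\dot u^2,$$
together with Fact 1, give C1. Their linearizations with $\Delta u=0$ give C3 in the same way. For $k\ge3$, Proposition 4 provides an observer with linear noise gain. No smooth observer of the classical kind even converges.

**Proposition 5.** Let $a>0$. Consider the noise-free trajectories of (25) with $\theta=1$, zero initial temperatures and $u=\sin2\pi t+\varphi$, where $\varphi$ is smooth and $\|\varphi\|_{k,\infty}\le a$. There is no finite-dimensional system
$$\dot z=F_o(z,w),\qquad\hat x=H_o(z,w),$$
with $C^2$ maps and a fixed initial condition, whose state stays in one compact set and whose error tends to zero for all these trajectories.

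*Proof.* Suppose there is one. Use only functions $\varphi$ that vanish near the integers. Let $K$ be the compact closure of the values taken by $(z,\xi)$ at integer times. For $p\in K$ and $\varphi$ supported in $(0,1)$, let $E(p,\varphi)$ be the error in $x_2$ at time one when starting from $p$. It is continuous in $p$.

Fix $p$. Let $\varphi_\lambda(t):=\lambda^{1/2}\varphi_*((1-t)/\lambda)$, where $\varphi_*$ is smooth, supported in $(0,1)$, and $\int\dot\varphi_*^2=1$. We differentiate $E(p,b\varphi_\lambda)$ twice with respect to $b$, at $b=0$. The second derivative of $x_2(1)$ is
$$2\int_0^1e^{s-1}\dot\varphi_\lambda^2\,ds\ge2/e.$$
The measured signal has the form $w_0+bw_1+b^2w_2$, with $\|w_1\|_\infty=O(\lambda^{1/2})$ and $\|w_2\|_\infty=O(\lambda)$. The estimate $\hat x_2(1)$ is a $C^2$ function of $w\in C[0,1]$, so its second derivative in $b$ is $O(\lambda)$. Hence, for small $\lambda$, there are arbitrarily small $b$ with $E(p,b\varphi_\lambda)\ne0$.

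By compactness there is $c>0$ such that every $p\in K$ admits $\varphi$ with $\|\varphi\|_{k,\infty}\le a$ and $|E(p,\varphi)|\ge c$. Choosing such a $\varphi$ on each unit interval in turn keeps the error at least $c$ at all positive integer times. This contradicts convergence. ∎

## VI. Concluding Remarks and Future Research

For solvable nonlinear descriptor systems with bounded trajectories and sufficiently many bounded input derivatives, the LTV problem posed in [1] is the decisive one. Given distinguishability, noise amplification can be avoided in the sense of Definition 1 exactly when it can be avoided, uniformly, in the linearizations. The observer is not derivative-free in the literal sense, and Proposition 5 shows that a smooth time-invariant one with bounded state need not exist.

These are existence results. The constants and the size of the table behind (11) have not been optimized. Three questions remain open: the extension from observability to detectability, the treatment of unmeasured free inputs, and whether (d) implies the existence of a finite-dimensional observer without Assumption 2.

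## Appendix: Background Material

The first fact follows from Taylor's formula on subintervals of length $\lambda$ and the equivalence of norms on polynomials of degree less than $j$.

**Fact 1.** Let $v\in W^{j,\infty}$ on an interval of length at least one. For $0\le i<j$ and $0<\lambda\le1$,
$$\|v^{(i)}\|_\infty\le c\lambda^{-i}\Big(\min\{\|v\|_\infty,\lambda^{-1/2}\|v\|_2\}+\lambda^{j}\operatorname{ess\,sup}|v^{(j)}|\Big),$$
with $c$ depending only on $j$.

The second follows from Taylor's formula and Gronwall's inequality.

**Fact 2.** Consider two trajectories on $[s,t]$. Solve (3) along the first, with $\Delta\xi(s)=\xi_1(s)-\xi_0(s)$ and $\Delta u=u_1-u_0$. Put $e:=|\Delta\xi(s)|+\|U_1-U_0\|_\infty$. Then $\|\xi_1-\xi_0\|_\infty\le ce$, and
$$\xi_1-\xi_0-\Delta\xi,\qquad x_1-x_0-\Delta x,\qquad w_1-w_0-\Delta w$$
are bounded by $ce^2$. The constant depends only on the model and on a bound for $t-s$.

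**Fact 3** (Levant [2], [20]). For every integer $\kappa\ge2$ and $M>0$ there are gains $l_j$ and a bounded Borel function $\alpha$ with the following property. With $z_\kappa:=0$, the Filippov inclusion
$$
\begin{aligned}
\sigma^{(\kappa)}&\in\alpha(z_0,\dots,z_{\kappa-1})+[-M,M],\\
\dot z_j&=z_{j+1}-l_j|z_0-\sigma|^{(\kappa-1-j)/\kappa}\operatorname{sign}(z_0-\sigma),\qquad 0\le j<\kappa,
\end{aligned}
$$
is globally uniformly finite-time stable. It is also homogeneous: multiplying time by $R>0$, and $\sigma^{(j)}$ and $z_j$ by $R^{\kappa-j}$, maps solutions to solutions.

**Fact 4** (Deterministic least squares filtering, see, e.g., [23]). For bounded coefficients and $\omega\in L^2$, the differential equations in (14) have a solution on $[s,t]$, with $\Pi>0$. Among the solutions of $\dot Z=\mathbf AZ+\mathbf Bd$ with $Z(t)=z$, the minimum of
$$|Z(s)|^2+\|d\|_2^2+\delta^{-2}\|\omega-\mathbf CZ\|_2^2$$
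is attained. It equals $(z-\hat Z(t))^\top\Pi(t)^{-1}(z-\hat Z(t))$ plus a term independent of $z$.

## References

[1] R. Ortega, A. Bobtsov, F. Castaños, and N. Nikolaev, "Adaptive state observers of linear time-varying descriptor systems: A parameter estimation-based approach," arXiv:2407.14373, 2024.

[2] A. Levant, "Higher-order sliding modes, differentiation and output-feedback control," *Int. J. Control*, vol. 76, pp. 924–941, 2003.

[3] R. Seeber and H. Haimovich, "Deterministically optimal robust exact differentiators of arbitrary order," arXiv:2609.15564, 2026.

[4] R. Ortega, A. Bobtsov, N. Nikolaev, J. Schiffer, and D. Dochain, "Generalized parameter estimation-based observers: Application to power systems and chemical–biological reactors," *Automatica*, vol. 129, 109635, 2021.

[5] S. L. Campbell, "Linearization of DAEs along trajectories," *Z. Angew. Math. Phys.*, vol. 46, pp. 70–84, 1995.

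[6] M. I. Freedman and J. C. Willems, "Smooth representation of systems with differentiated inputs," *IEEE Trans. Autom. Control*, vol. 23, pp. 16–21, 1978.

[7] M. Hou and P. C. Müller, "Observer design for descriptor systems," *IEEE Trans. Autom. Control*, vol. 44, pp. 164–169, 1999.

[8] T. Berger and T. Reis, "ODE observers for DAE systems," *IMA J. Math. Control Inform.*, vol. 36, pp. 1375–1393, 2019.

[9] K. S. Bobinyec and S. L. Campbell, "Linear differential algebraic equations and observers," in *Surveys in Differential-Algebraic Equations II*. Springer, 2015, pp. 1–67.

[10] M. Tranninger et al., "Strong detectability and observers for linear time varying systems," arXiv:2103.12432, 2021.

[11] J. Åslund and E. Frisk, "An observer for non-linear differential-algebraic systems," *Automatica*, vol. 42, pp. 959–965, 2006.

[12] T. Berger and L. Lanza, "Observers for differential-algebraic systems with Lipschitz or monotone nonlinearities," arXiv:1910.03873, 2019.

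[13] F. J. Bejarano, W. Perruquetti, T. Floquet, and G. Zheng, "Observation of nonlinear differential-algebraic systems with unknown inputs," *IEEE Trans. Autom. Control*, vol. 60, pp. 1957–1962, 2015.

[14] A. N. Montanari, F. Lamoline, R. Bereza, and J. Gonçalves, "Identifiability of differential-algebraic systems," arXiv:2405.13818, 2024.

[15] B. Yi, L. Fang, and R. Ortega, "On the solvability of parameter estimation-based observers for nonlinear systems," arXiv:2603.09076, 2026.

[16] P. Stefanov and G. Uhlmann, "Linearizing non-linear inverse problems and an application to inverse backscattering," *J. Funct. Anal.*, vol. 256, pp. 2842–2866, 2009.

[17] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998, Sec. 5.7.

[18] T. A. Johansen and T. I. Fossen, "The eXogenous Kalman filter (XKF)," *Int. J. Control*, vol. 90, pp. 161–167, 2017.

[19] P. E. Moraal and J. W. Grizzle, "Observer design for nonlinear systems with discrete-time measurements," *IEEE Trans. Autom. Control*, vol. 40, pp. 395–404, 1995.

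[20] A. Levant, "Homogeneity approach to high-order sliding mode design," *Automatica*, vol. 41, pp. 823–830, 2005.

[21] A. Levant and M. Livne, "Robust exact filtering differentiators," *Eur. J. Control*, vol. 55, pp. 33–44, 2020.

[22] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[23] J. C. Willems, "Deterministic least squares filtering," *J. Econometrics*, vol. 118, pp. 341–373, 2004.
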